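# Influence Maximization with Priority at Small Slack: A Constant Factor on Undirected Networks with O(k) Priority Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Influence Maximization with Priority (IMP) problem asks for $k$ seeds of maximum influence whose expected influence on a priority set $U$ is at least $T$. Pham et al. gave an algorithm whose worst-case ratio is of order $s/k$, where $s=k-T$ is the slack, and equals $1/k$ when $s=1$. We improve this bound for small slack under the Independent Cascade model, without relaxing the budget or the threshold. Let $m=|U|$ and assume $T\le\min\{k,m\}-1$. On undirected networks, our randomized polynomial-time algorithms have ratio $1/15$ when $m\le 2k$, and ratio $\Omega(\min\{1,\sqrt{s/k+k/m}\})$ for every $m$. On directed networks with $m\ge k$, we obtain $\Omega(\min\{\sqrt{s/k},\,sm/k^2\})$. Unless NP $\subseteq$ BPP, the directed bound is optimal up to a factor $k^\epsilon$ when $s$ and $m$ grow as fixed powers of $k$.

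**Keywords:** social networks; influence maximization with priority; approximation algorithm; percolation; hardness of approximation

## 1. Introduction

A viral marketing campaign selects a few users of a social network and relies on them to reach the others. Kempe et al. [1] formulated this task as Influence Maximization (IM). Campaigns often have a target audience as well, so Pham et al. [2] added the requirement that at least $T$ users of a priority set be influenced in expectation.

Their Integrated Greedy (IG) algorithm first meets this requirement and then takes $t$ greedy steps for the overall influence. Their main theorem gives the ratio $1-(1-1/k)^t$, and their sampling version loses a further $\epsilon$. The number $t$ depends on the run and can be as small as $\lfloor s\rfloor$. The guarantee therefore vanishes when the threshold is close to the budget.

A toy example shows that this loss really occurs. Let $T=k-1$, and take $2k$ priority nodes. Half are isolated, and each of the others is the center of an undirected star with $M^2$ leaves and edge probability $1/M$. The first phase of IG may spend $k-1$ seeds on isolated nodes, so its ratio tends to $1/k$ as $M$ grows. The obvious repair is to choose priority nodes for their overall influence. We prove that this repair, combined with a suitable cover of the priority set, gives a constant ratio on every undirected network with $m=O(k)$.

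Our contributions, all for $T\le\min\{k,m\}-1$, are the following.

- On undirected networks, the *Cover and Greedy* (CG) algorithm has ratio $\frac1{15}\min\{1,2k/m\}$, independently of the slack (Theorem 1).
- The *Cover and Insert* (CI) algorithm has ratio $\Omega(\min\{1,\sqrt{s/k+k/m}\})$ on undirected networks, which is always $\Omega(k^{-1/2})$. On arbitrary directed networks with $m\ge k$, it improves the order $s/k$ by the factor $\min\{\sqrt{k/s},m/k\}$ (Theorem 2).
- Unless NP $\subseteq$ BPP, the directed ratio has the optimal exponent (Theorem 3). In particular, for $T=k-1$ and $m=2k$, the ratio $k^{-1+\epsilon}$ is impossible on directed networks, while $1/15$ is possible on undirected ones.

**Related work.** The closest works are [2], whose plan of covering first and then running greedy we keep, and Wang et al. [3], who revisit IMP with a new selection framework and an adaptive variant. We know of no published worst-case guarantee of order better than $s/k$ with both constraints kept exactly. Methods for several submodular objectives [4–6] retain about a $1-1/e$ fraction of each target, so they may violate the threshold.

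Khanna and Lucier [7] showed that symmetry helps for ordinary IM, and percolation arguments have recently been used to bound adaptivity gaps [8]. Our tools are a correlation inequality of van den Berg, Häggström and Kahn [9] and a lemma of Kozma and Nitzan [10]. Lemma 2 below is an averaged relative of the inequality conjectured in [10]. That conjecture was settled in 2026 (see [11]), but we do not need it. The random choice in Algorithm 2 follows the Random Greedy method of Buchbinder et al. [12].

**Organization.** Section 2 gives the model and the estimators. Sections 3 and 4 analyze CG and CI. Section 5 proves the hardness results, and Section 6 concludes.

## 2. Model and Problem Definition

### 2.1. Graph Notation and Independent Cascade Model

Let $G=(V,E)$ have $n$ nodes. In the Independent Cascade (IC) model, each arc $(u,v)$ is live independently with probability $p(u,v)\in(0,1)$. Let $\pi_v(S)$ be the probability that $v$ is reachable from $S$ along live arcs, and put
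$$\sigma(S)=\sum_{v\in V}\pi_v(S),\qquad \sigma_W(S)=\sum_{v\in W}\pi_v(S).$$
These functions are monotone and submodular. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

The network is *undirected* if $p(u,v)=p(v,u)$ for all pairs. One coin per edge then gives the same cascade distribution. We write $C_v$ for the component of $v$ in the live graph, and $v\leftrightarrow A$ if $C_v$ meets $A$.

We use the following result of [9] (Theorems 1.3 and 2.1). Let $X,Y$ be disjoint node sets, and condition on $X\not\leftrightarrow Y$. Then any two functions that are increasing in the live-edge cluster of $X$ and decreasing in that of $Y$ are nonnegatively correlated. We call this the BHK inequality. The unconditional statement for increasing functions is Harris' inequality.

**Lemma 1** ([10], Lemma 2). *In an undirected network, for all $A\subseteq V$ and $w\in V$,*
$$\sum_{b\in A}\Pr[w\leftrightarrow b\mid b\not\leftrightarrow A\setminus b]\le\Pr[w\leftrightarrow A].$$

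**Proof.** Let $I$ be the event that no two nodes of $A$ are connected. By BHK, the term of $b$ is at most $\Pr[w\leftrightarrow b\mid I]$. These probabilities sum to $\Pr[w\leftrightarrow A\mid I]$, and Harris' inequality finishes the proof. □

Summing over $w\in W$ gives
$$\sum_{b\in A}\mathbb E\big[|C_b\cap W|\;\big|\;b\not\leftrightarrow A\setminus b\big]\le\sigma_W(A).\tag{1}$$

### 2.2. Problem Definition

**Definition 1** (IMP [2]). *Given $G$, $U\subseteq V$, $k\le n$ and $T$, maximize $\sigma(S)$ subject to $|S|\le k$ and $\sigma_U(S)\ge T$.*

Throughout, $m=|U|$, $s=k-T$, and
$$0<T\le\min\{k,m\}-1.$$
Among the positive integer thresholds allowed in [2], this excludes only two. The case $T=k$ is also excluded by the analysis in [2]. The case $T=m$ forces $U\subseteq S$ and reduces to ordinary submodular maximization.

Let $O$ be an optimal solution, padded to size $k$, and let $\mathsf{OPT}=\sigma(O)$. Let $\mathsf{OPT}_j=\max_{|S|\le j}\sigma(S)$. For $u\in U$ put $q_u=\pi_u(U\setminus u)$, and define
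$$Q(y)=\max\Big\{\sum_u q_ux_u: x\in[0,1]^U,\ \sum_ux_u\le y\Big\}.$$
Both $Q(y)$ and $y-Q(y)$ are nondecreasing.

### 2.3. Estimators of the Influence Functions

Let $\zeta=1/(100n^2)$. Our algorithms first sample $O(n^6(n+\log(1/\delta)))$ live graphs, and a hat denotes the empirical version of a quantity. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$,
$$|\hat\pi_v(S)-\pi_v(S)|\le\zeta/n\quad\text{for all }v,S.$$
We condition on this event. The empirical functions are monotone and submodular, and $\hat\sigma,\hat\sigma_U,\hat Q$ have error at most $\zeta$.

A set $S$ with $|S|\le k$ is *certified* if $|S\cap U|\ge T$ or $\hat\sigma_U(S)\ge T+\zeta$. Certified sets are feasible.

We need three standard facts about a monotone submodular $f$ with $f(\emptyset)=0$.

- **Peeling.** Start from $A$ and repeatedly delete a node whose removal decreases $f$ least. The successive losses are nondecreasing. Hence the set of size $i$ in this *$f$-chain* has value at least $i f(A)/|A|$.
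- **Linear weights.** The marginal gains of the elements of $P$, taken in any fixed order, sum to $f(P)$. Their sum over $P'\subseteq P$ is at most $f(P')$.
- **Greedy [13].** For $t\ge1$, taking $t$ greedy steps gives at least $1-(1-\frac1{t+1})^t\ge\frac12$ times the best value of $t+1$ elements.

## 3. Cover and Greedy Algorithm

CG compares two solutions. One consists of a small cover of the priority set together with greedy seeds. The other consists only of priority nodes, chosen for their overall influence.

**Algorithm 1: Cover and Greedy (CG)**

1. Let $\mathcal F$ be the $\hat\sigma_U$-chain of $U$.
2. For $j=1,\dots,m-1$, let $K_j$ consist of the $\min\{2j,m\}$ priority nodes with largest $\hat q_u$. Draw $\lceil5n\ln(3n/\delta)\rceil$ uniform $j$-subsets $R\subseteq K_j$, and add each $U\setminus R$ to $\mathcal F$.
3. Let $A^*$ be a smallest certified member of $\mathcal F$, and let $t=k-|A^*|$.
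4. Let $S_1$ be the union of $A^*$ and the result of $t$ greedy steps for $\hat\sigma$ from the empty set.
5. Let $S_2$ be the set of size $\min\{k,m\}$ in the $\hat\sigma$-chain of $U$.
6. Return the one of $S_1,S_2$ with larger $\hat\sigma$.

The chain member of size $\lceil T\rceil$ is certified, so $t\ge\lfloor s\rfloor\ge1$. Both $S_1$ and $S_2$ are certified.

For the rest of this section, $G$ is undirected. The first lemma shows that seeds which are usually connected to a set $B$ add little to its influence.

**Lemma 2.** *Let $P,B\subseteq V$ and $\tau=\sum_{o\in P}\Pr[o\not\leftrightarrow B]$. For every integer $t\ge1$,*
$$\sigma(P)\le\sigma(B)+\Big(1+\frac{\tau}{t+1}\Big)\mathsf{OPT}_{t+1}.$$

**Proof.** If $\tau=0$, then $P\subseteq B$. Otherwise draw $y_1,\dots,y_{t+1}$ independently from $P$, choosing $o$ with probability $\Pr[o\not\leftrightarrow B]/\tau$. Let $Y=\{y_1,\dots,y_t\}$.

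Define $c(v,Y)=\mathbb E[|C_v|\mid v\not\leftrightarrow Y]$ for $v\notin Y$, and $c(v,Y)=0$ for $v\in Y$. The size $|C_v|$ is increasing in the cluster of $v$, while the event $v\not\leftrightarrow B$ is decreasing. Thus BHK gives
$$\sigma(v\mid B\cup Y)=\mathbb E\big[|C_v|\,\mathbf 1\{v\not\leftrightarrow B\cup Y\}\big]\le c(v,Y)\Pr[v\not\leftrightarrow B].$$
Using submodularity and averaging over $Y$, we get
$$\sigma(P)\le\sigma(B)+\mathbb E\sigma(Y)+\tau\,\mathbb E\,c(y_{t+1},Y).$$
By symmetry,
$$(t+1)\,\mathbb E\,c(y_{t+1},Y)=\mathbb E\sum_i c(y_i,\{y_l:l\ne i\}).$$
Repeated nodes contribute zero. By (1), the remaining terms sum to at most $\sigma(\{y_1,\dots,y_{t+1}\})\le\mathsf{OPT}_{t+1}$. □

We will apply this with $P=O$ and $B=U$, so now let $\tau=\sum_{o\in O}\Pr[o\not\leftrightarrow U]$. The next two lemmas show that if $\tau$ is large, then CG finds a cover that leaves many seeds free. Put $D=m-T\ge1$.

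**Lemma 3.** *Let $\emptyset\ne A\subseteq U$. For $b\in A$, let $J_b=\{b\not\leftrightarrow A\setminus b\}$ and $z_b=\Pr[b\not\leftrightarrow O\mid J_b]$. Then*
$$\tau\le k-|A|+\sum_{b\in A}z_b,\qquad \sum_{b\in A}z_b\Pr[J_b]\le D.$$

**Proof.** Lemma 1 and a union bound give
$$k-\tau\ge\sum_{o\in O}\sum_{b\in A}\Pr[o\leftrightarrow b\mid J_b]\ge\sum_{b\in A}(1-z_b).$$
The second sum in the statement is at most $\sum_{b\in U}\Pr[b\not\leftrightarrow O]\le D$, because $O$ is feasible. □

If $R$ is a uniform $j$-subset of $K\subseteq U$, then
$$\mathbb E\,\hat\sigma_U(U\setminus R)\ge m-j+\frac j{|K|}\Big(1-\frac j{|K|}\Big)\sum_{u\in K}\hat q_u.\tag{2}$$
Indeed, fix a sampled graph in which $u\in K$ is reached from another priority node $u'$. The event $\{u\in R,\ u'\notin R\}$ has probability at least the displayed coefficient.

**Lemma 4.** *Let $\mu=\max\{2,m/k\}$. With probability at least $1-\delta/3$, the number $t$ computed by CG satisfies $\tau\le\frac52\mu(t+1)$.*

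**Proof.** A random variable in $[0,n]$ is at least its mean minus $1/4$ with probability at least $1/(4n+1)$. So with probability at least $1-\delta/3$, for every $j$, some set drawn in line 2 has $\hat\sigma_U$ at least its mean minus $1/4$. Assume this.

Since $\tau\le k$, we may assume $t+1<k/5$. Put
$$\ell=k-t-1>4k/5,\qquad j=m-\ell,\qquad d=T-\ell=t+1-s=j-D.$$
Members of $\mathcal F$ of size $\ell$ are uncertified. They therefore have $\hat\sigma_U<T+\zeta$, and $0<d\le t$.

*Case 1: $j\le3d+2$.* Apply Lemma 3 to the chain member $A$ of size $\ell$. Its $j$ deletions lost more than $D-\zeta$ in total. Hence every $b\in A$ has true marginal value
$$\sigma_U(b\mid A\setminus b)\ge\frac{D-\zeta}j-2\zeta\ge\frac{D(1-3j\zeta)}j\ge\frac D{j+1/2}.$$
This marginal value equals $w_b\Pr[J_b]$, where $w_b=\mathbb E[|C_b\cap U|\mid J_b]\ge1$. The second inequality of Lemma 3 now gives $\sum_b z_b/w_b\le j+1/2$.

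By (1), $\sum_b(w_b-1)\le\sigma_U(A)-\ell\le d+2\zeta$. Since $z_b\le z_b/w_b+(w_b-1)$, the first inequality of Lemma 3 gives
$$\tau\le(t+1)+j+d+1\le5t+4.$$

*Case 2: $j>3d+2$.* Apply Lemma 3 to $A=U$, so that $\Pr[J_b]=1-q_b$. With $y=\sum_bz_b$ we obtain
$$y-Q(y)\le D,\qquad \tau\le k-m+y\le s+Q(y).$$
Let $m'=|K_j|$. The sets drawn for this $j$ are uncertified, so (2) gives
$$\frac j{m'}\Big(1-\frac j{m'}\Big)Q(m')\le d+\tfrac14+2\zeta\le d+\tfrac12.$$

If $m'=m\le2j$, then $Q(m)\le\frac{2m}\ell(d+\frac12)\le\frac52\mu(d+\frac12)$. As $s\ge1$,
$$\tau\le s+\tfrac52\mu\big(t+\tfrac32-s\big)\le\tfrac52\mu(t+1).$$

If $m'=2j$, then $Q(2j)\le4d+2$, so $2j-Q(2j)>j-d=D$. Monotonicity of $y-Q(y)$ forces $y<2j$. Thus $\tau\le s+4d+2\le4t+3$. □

**Theorem 1.** *On an undirected network with $T\le\min\{k,m\}-1$, CG runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a feasible set $S$ with*
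$$\sigma(S)\ge\frac1{15}\min\Big\{1,\frac{2k}m\Big\}\mathsf{OPT}.$$

**Proof.** Lemmas 2 and 4 give $\mathsf{OPT}\le\sigma(U)+(1+\frac52\mu)\mathsf{OPT}_{t+1}$. On nonempty sets, $\sigma$ and $\hat\sigma$ agree within a factor $1+\zeta$. Peeling gives $\hat\sigma(U)\le\mu\hat\sigma(S_2)$, and greedy gives $\mathsf{OPT}_{t+1}\le2(1+\zeta)\hat\sigma(S_1)$. Therefore
$$\mathsf{OPT}\le(1+\zeta)^2(6\mu+2)\sigma(S)\le\tfrac{15}2\mu\,\sigma(S).\qquad\square$$

## 4. Insertion Algorithm for Large Priority Sets

For large $m$, we start from $k$ random priority nodes and replace a fraction $x$ of them. The new seeds must themselves contribute to the threshold. The idea is to make the resulting loss from overlap of order $x^2$ rather than $x$.

### 4.1. Matching Seeds to Priority Nodes

**Lemma 5.** *If $G$ is undirected and $m\ge k$, there is an injection $a:O\to U$ with*
$$\sum_{o\in O}\Pr[o\not\leftrightarrow a(o)]\le12(s+Q(m)).$$

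**Proof.** Let $e_{ou}=\Pr[C_o\cap O=\{o\},\ C_o\cap U=\{u\}]$ and $\epsilon_o=1-\sum_ue_{ou}$. A priority node reached from $O$ falls into one of three classes:

- it lies in a component of the kind counted by $e_{ou}$;
- it is the only priority node in a component with at least two seeds;
- it is connected to another priority node.

Hence $T\le(k-\sum_o\epsilon_o)+\frac12\sum_o\epsilon_o+Q(m)$, that is, $\sum_o\epsilon_o\le2(s+Q(m))$.

For any partition $U=U_1\cup U_2$, Harris' inequality gives
$$\Big(\sum_{u\in U_1}e_{ou}\Big)\Big(\sum_{u\in U_2}e_{ou}\Big)\le\Pr[o\leftrightarrow U_1,\ o\leftrightarrow U_2]\le\epsilon_o.$$
Averaging over a uniform partition yields $\sum_{u\ne u'}e_{ou}e_{ou'}\le4\epsilon_o$. Thus $\sum_ue_{ou}^2\ge(1-\epsilon_o)^2-4\epsilon_o\ge1-6\epsilon_o$.

The matrix $(e_{ou})$ has row and column sums at most one, so it is a convex combination of matchings. Some matching therefore has $e$-weight at least $\sum_{o,u}e_{ou}^2\ge k-6\sum_o\epsilon_o$. Extend it to an injection. □

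The next lemma bounds the effect of discarding some priority nodes together with their matched seeds. It does not need symmetry.

**Lemma 6.** *Let $g_u:2^V\to[0,1]$, $u\in R$, be monotone submodular functions vanishing at $\emptyset$. Let $a:P\to R$ be injective, and suppose that*
$$\kappa\ge\sum_{o\in P}\big(1-g_{a(o)}(\{o\})\big),\qquad \Delta\ge\max\Big\{0,\ |P|-\sum_{u\in R}g_u(P)\Big\}.\tag{3}$$
*There are weights $\omega_u\ge0$ of total at most $2\kappa$ such that, for every $M\subseteq R$ and $P_M=a^{-1}(M)$,*
$$\sum_{u\in M}g_u(P_M)\ge|P_M|-\Delta-\omega(R\setminus M).$$

**Proof.** Let $\kappa'$ be the first sum in (3). For each $u$, take linear weights $c_{ou}$ for $g_u$ on $P$, placing $a^{-1}(u)$ first if it exists. The weights with $u\ne a(o)$ have total at least $\kappa'-\Delta$. Scale them down, if necessary, so that their total $C$ lies in $[\kappa'-\Delta,\kappa']$.

Define $\omega$ by charging each such weight to both $u$ and $a(o)$. Its total is $2C\le2\kappa$, and
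$$\sum_{u\in M}g_u(P_M)\ge(|P_M|-\kappa')+C-\omega(R\setminus M).\qquad\square$$

### 4.2. Algorithm Description and Theoretical Analysis

**Algorithm description.** Fix a base $B\subseteq U$ of size $k$, and let $h=\hat\sigma_U(B)-T\ge s$. The set $R$ of *labels* consists of $U\setminus B$ and $k$ dummies. Put $g_u(X)=\hat\pi_u(X\mid B)$ for real labels and $g_u=0$ for dummies. Then $g=\sum_ug_u=\hat\sigma_U(\cdot\mid B)$.

For an integer $1\le L\le k/100$, let $x=L/k$ and define
$$\begin{aligned}
w(v,u\mid X)&=g(v\mid X)-g_u(v\mid X),\\
\phi_1(v,u\mid X)&=g(v\mid X)-1-x\,w(v,u\mid X),\\
\phi_2(v,u\mid X)&=\hat\sigma(v\mid X)/\lambda+g(v\mid X)-1-2x\,w(v,u\mid X).
\end{aligned}$$
Both scores are nonincreasing in $X$. They discount the influence that falls outside the label $u$.

An *$i$-step* gives each label $u$ the value $\max\{0,\max_v\phi_i(v,u\mid X)\}$. It draws one of the $k$ most valuable labels uniformly and *marks* it. If its value is positive, it adds a maximizing node $v$ to $X$. It then records $B'\cup X$, where $B'$ is the set of size $k-|X|$ in the $\hat\sigma_U$-chain of $B$.

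**Algorithm 2: Insert$(B,L)$**

1. Starting from $X=\emptyset$, perform $L$ 1-steps to obtain $X_1$.
2. For every power of two $\lambda\in[1/(100n^2),n]$, restart from $X_1$ and perform $L$ 2-steps.

**Algorithm 3: Cover and Insert (CI)**

1. Run CG and record its output.
2. If $m\ge2k$, repeat the following $\lceil32n^3\ln(3/\delta)\rceil$ times.
   - Draw a uniform $k$-subset $B\subseteq U$ and record it.
   - Run lines 3–4 of CG with $\mathcal F$ equal to the $\hat\sigma_U$-chain of $B$, and record the result.
   - Run Insert$(B,L)$ for all integers $1\le L\le k/100$.
3. Return the certified recorded set with largest $\hat\sigma$.

**Theoretical analysis.** The following lemma holds on every network.

**Lemma 7.** *Let $1\le|P|\le k$, let $a:P\to R$ be injective, and let $\kappa,\Delta$ satisfy (3). Suppose that $x\Delta\le h$ and $x^2\kappa\le h$. With probability at least $1/(8n^2)$, Insert$(B,L)$ records a certified set $S$ with*
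$$\hat\sigma(S)+\max_v\hat\sigma(\{v\})\ge x\hat\sigma(P)/200.$$

**Proof.** Write $F=\hat\sigma(P)\ge1$. Take $\omega$ from Lemma 6. Take linear weights $\nu$ for $\hat\sigma$ on $P$, and move them to the labels through $a$. Let $W_i$ be the sum of $w(v,u\mid X)$ over the additions of phase $i$.

*Phase 1.* Let $Y\ge0$ be the total value drawn, and put
$$H=h+g(X_1)-|X_1|=h+Y+xW_1\in[1,n].$$
Let $\psi$ be the mean of the $k$ largest $\phi_1$-values at $X_1$. The value $Y_j$ drawn at step $j$ has conditional mean $\psi_j\ge\psi$.

All label values are nonnegative and differ by at most $x\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{-Y_j}$ is at most $e^{-\psi_j/2}$. Thus $\mathbb E\exp(\sum_j(\psi_j/2-Y_j))\le1$. With probability at least $1-e^{-3}$, we therefore have
$$L\psi\le2Y+6\le6H.$$

Each label is marked in a phase with probability at most $x$. By Markov's inequality, the labels marked in phase 1 have $\omega$-weight at most $10x\kappa$ and $\nu$-weight at most $5xF$, each with probability at least $4/5$.

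All three events hold with probability at least $1/2$. Condition on such an outcome, and consider the run of phase 2 with
$$\frac{xF}{100H}\le\lambda\le\frac{xF}{50H}.$$

*Phase 2.* Let $X_2$ be the final set, $\Sigma$ the total value drawn, and $M$ the set of labels marked in neither phase. We have $\phi_2=\hat\sigma(v\mid X)/\lambda+\phi_1-xw$. The $\phi_1$-part of each step has conditional mean at most $\psi$, so
$$\mathbb E\Sigma\le\mathbb E\hat\sigma(X_2)/\lambda+6H-x\,\mathbb EW_2.\tag{4}$$

At every step, the $k$ largest values sum to at least $\sum_{o\in P_M}\phi_2(o,a(o)\mid X_2)$, because scores are nonincreasing. All increments of $g_u$ for unmarked $u$ are counted in $w$, so $\sum_{u\in M}g_u(X_2)\le W_1+W_2$. Submodularity and Lemma 6 give
$$\begin{aligned}
\sum_{o\in P_M}g(o\mid X_2)&\ge|P_M|-\Delta-\omega(R\setminus M)-W_1-W_2,\\
\sum_{o\in P_M}g_{a(o)}(o\mid X_2)&\ge|P_M|-\kappa-W_1-W_2,\\
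\sum_{o\in P_M}\hat\sigma(o\mid X_2)&\ge\nu(M)-\hat\sigma(X_2).
\end{aligned}$$
These sums enter $\phi_2$ with coefficients $1-2x$, $2x$ and $1/\lambda$. Also $\mathbb E\omega(R\setminus M)\le12x\kappa$ and $\mathbb E\nu(M)\ge(1-6x)F$. Hence
$$\mathbb E\Sigma\ge x\Big(\frac{(1-6x)F-\mathbb E\hat\sigma(X_2)}\lambda-\Delta-14x\kappa-W_1-\mathbb EW_2\Big).\tag{5}$$

The terms $\mathbb EW_2$ cancel between (4) and (5). Each of $x\Delta$, $x^2\kappa$ and $xW_1$ is at most $H$, so
$$(1+x)\,\mathbb E\hat\sigma(X_2)\ge x(1-6x)F-22\lambda H\ge xF/2.$$
Since $\hat\sigma\le n$ and $xF\ge1/n$, we have $\hat\sigma(X_2)\ge xF/200$ with probability at least $1/(4n^2)$.

*Feasibility.* As $|X|\le k/50$ and $T\le k$, every recorded set satisfies
$$\hat\sigma_U(B'\cup X)\ge\Big(1-\frac{|X|}k\Big)(T+h)+g(X)\ge T+\frac{49h}{50}+g(X)-|X|.$$
It is therefore certified whenever $g(X)-|X|\ge-h/2$. This condition holds at $X_1$. If it holds throughout phase 2, the set recorded for $X_2$ proves the lemma.

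Otherwise, let $X$ be the first set violating it. All accepted scores are positive, so
$$\hat\sigma(X)/\lambda\ge(g(X_1)-|X_1|)-(g(X)-|X|)\ge H/2.$$
Thus $\hat\sigma(X)\ge xF/200$. The preceding recorded set is certified and contains all but at most one node of $X$. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $T\le\min\{k,m\}-1$, then CI runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a feasible $S$ with $\sigma(S)\ge c\rho\,\mathsf{OPT}$, where*

- *(a) $\rho=\min\{\sqrt{s/k},\ s\max\{m,k\}/k^2\}$ on every network;*
- *(b) $\rho=\min\{1,\sqrt{s/k+k/m}\}$ on undirected networks.*

**Proof.** Let $\mathsf{ALG}$ be the empirical value of the output. On every network, line 4 of CG gives $\mathsf{ALG}\ge\max_v\hat\sigma(\{v\})$. It also gives $\mathsf{ALG}\ge s\hat\sigma(O)/(2k)$, since $t+1>s$. Together with Theorem 1, this settles the case $m<2k$.

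Now let $\theta=k/m\le1/2$. Fix an injection $a:O\to U$, taken from Lemma 5 if $G$ is undirected and arbitrary otherwise. Put
$$\kappa_0=\sum_{o\in O}\big(1-\hat\pi_{a(o)}(\{o\})\big)\le k.$$
Apply Lemma 6 to $O$ and the functions $\hat\pi_u$, $u\in U$, with $\Delta=2s$. This gives weights $\omega$ of total at most $2\kappa_0$.

For a base $B$, let $P=\{o\in O:a(o)\notin B\}$. Since $\sum_{u\in U\setminus B}\hat\pi_u(B)=h-s$, condition (3) holds for $P$ and the functions $g_u$ with
$$\kappa=\kappa_0+h,\qquad \Delta=2h+\omega(B).$$
Take $L=\lfloor k\min\{1/100,h/\Delta,\sqrt{h/\kappa}\}\rfloor$. If $L\ge1$ and $P\ne\emptyset$, use Lemma 7. Otherwise use $\mathsf{ALG}\ge\hat\sigma(P)/k$. Given $B$, with probability at least $1/(8n^2)$,
$$\mathsf{ALG}=\Omega\big(\min\{1,\ h/\omega(B),\ \sqrt{h/\kappa_0}\}\big)\,\hat\sigma(P).\tag{6}$$

*(a)* By Markov's inequality, $\omega(B)>12\theta k$ has probability at most $1/6$. Applied to linear weights for $\hat\sigma$ on $O$, the same inequality shows that $\hat\sigma(P)<\hat\sigma(O)/4$ has probability at most $2/3$. With probability at least $1/6$ neither occurs. Then (6), $h\ge s$ and $\kappa_0\le k$ give the claim.

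*(b)* Lemma 5 gives $\kappa_0\le13(s+\hat Q(m))$. By (2) with $K=U$,
$$\mathbb Eh\ge s+\theta\hat Q(m)/2\ge s/2+\theta\kappa_0/26.$$
Let $Z=\omega(B)+\sum_{o\in O\setminus P}(1-\hat\pi_{a(o)}(\{o\}))$. Then $\mathbb EZ\le3\theta\kappa_0$, so
$$\mathbb E[h-Z/156]\ge1/2+\theta\kappa_0/52.$$
This variable is at most $n$, so it reaches half its mean with probability at least $1/(4n)$. In that event, $Z\le156h$ and $\theta\kappa_0\le104h$. Since also $h/\kappa_0\ge s/k$, (6) gives
$$\mathsf{ALG}=\Omega\big(\sqrt{\theta+s/k}\big)\hat\sigma(P).$$

It remains to handle $O\setminus P$. The chain member of $B$ of size $i$ has $\hat\sigma_U\ge i(T+h)/k$. The number $t\ge1$ computed from this chain therefore satisfies
$$t+1\ge\frac{k(h-\zeta)}{T+h}\ge\frac{\min\{h,k\}}4.$$
Consequently $\sum_{o\in O\setminus P}\Pr[o\not\leftrightarrow B]\le\min\{k,Z+\zeta\}=O(t+1)$. Lemma 2 gives
$$\sigma(O\setminus P)\le\sigma(B)+O(\mathsf{OPT}_{t+1})=O(\mathsf{ALG}).$$
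Adding the bounds for $P$ and $O\setminus P$ proves the claim.

In both cases, one repetition succeeds with probability at least $1/(32n^3)$. All repetitions fail with probability at most $\delta/3$. □

## 5. Hardness of Approximation

We use two known results.

- For every $\gamma>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\gamma}$ (YES) from those with independence number at most $N^\gamma$ (NO) [14,15].
- By Turán's theorem, if $j$ vertices of a NO graph span $e$ edges, then
$$j^2\le N^\gamma(2e+j).\tag{7}$$

**Theorem 3.** *Fix rationals $0\le\alpha<1$, $\beta\ge1$ and $\epsilon>0$. Consider instances with $s=\lceil k^\alpha\rceil$ and $m=2\lceil k^\beta\rceil$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm returns, for all large $k$ and with probability at least $2/3$, a feasible set of value at least $k^\epsilon\rho\,\mathsf{OPT}$, where*

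- *(a) $\rho=\min\{\sqrt{s/k},\,sm/k^2\}$ on directed networks;*
- *(b) $\rho=(s/k+k/m)^{1/3}$ on undirected networks, with $\beta>1$.*

**Proof.** Take $\gamma$ small in terms of $\alpha,\beta,\epsilon$. Given a graph $\Gamma$ on $N$ vertices, with $N$ large, let $k=\lceil N^{1-\gamma}\rceil$. The vertices of $\Gamma$ become nodes called *candidates*. For a feasible set $S$, let $j$ be its number of candidates and $e$ the number of edges of $\Gamma$ among them. In both constructions, the value of $j$ in the algorithm's output distinguishes YES from NO.

*(a)* Create one *relay* for each edge of $\Gamma$, with arcs from both endpoints. Add private relays until every candidate points to $N$ relays. These arcs have probability one. Every relay points to every priority node with probability $p$, where $(1-p)^{kN}=1-\theta$ and $\theta=k/m$.

Each candidate also points to $2M$ private followers with probability $1/2$, where $M$ is $k$ plus the number of nonfollower nodes. Thus $\sigma(S)\le(j+1)M$.

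Replace the probabilities on the relay arcs by rationals in $(0,1)$ at distance at most $1/(m|E|)$. By coupling, this changes $\sigma_U$ by at most one, so we calculate with the ideal values.

In the YES case, $k$ independent candidates activate $kN$ relays and have ideal priority influence $k\ge T+1$. Hence $\mathsf{OPT}\ge kM$.

In the NO case, write $|S\cap U|=(1-x)k$, so $j\le xk$. The number of active relays is at most $ykN:=jN-e+(xk-j)$. Thus
$$x-y\ge\frac e{kN}+\frac{x-j/k}2.$$
Feasibility gives $(m-k+xk)(1-\theta)^y\le m-k+2s$. With $b=\theta/(1-\theta)$, taking logarithms yields
$$\big[\ln(1+xb)-x\ln(1+b)\big]+(x-y)\ln(1+b)\le4\theta s/k.$$
The bracket vanishes at $x=0,1$ and has second derivative at most $-\theta^2$. It is therefore at least $\theta^2x(1-x)/2$. As $\ln(1+b)\ge\theta$,
$$\frac{\theta x(1-x)}2+\frac e{kN}+\frac{x-j/k}2\le\frac{4s}k.$$

All three terms are nonnegative. The second gives $e\le4sN$, so (7) gives $j/k\le3N^\gamma\sqrt{s/k}=o(1)$. The third then gives $x\le1/2$, and the first gives $j/k\le x\le16sm/k^2$. Hence $j\le16N^\gamma\rho k$.

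In the YES case, the assumed algorithm has $j+1\ge k^\epsilon\rho k$. Since $\rho k\ge1$, the two ranges are disjoint.

*(b)* Choose a rational $z\in[\rho,2\rho]$, and note that $z=o(1)$ and $zN\ge1$. Give every edge of $\Gamma$ probability $p=z/N$. Put
$$w_v=1+2z^2-p\deg v\in[1-z,2],\qquad L=\lfloor m/N\rfloor\to\infty.$$
Attach to each candidate $v$ exactly $L$ priority leaves with probability $w_v/L$, and $m^2$ ordinary leaves with probability $1/m$. The remaining priority nodes are isolated.

For a set $X$ of candidates, $\sigma_U(X)=\sum_vw_v\Pr[v\leftrightarrow X]$. Write $\operatorname{vol}X=\sum_{v\in X}\deg v$, so that $p\operatorname{vol}X\le z|X|$.

In the YES case, take an independent set $X$ of size $k$. A candidate with $d$ neighbors in $X$ is reached with probability at least $pd(1-z)$. Hence
$$\sigma_U(X)\ge k(1+2z^2)-p\operatorname{vol}X+(1-z)^2p\operatorname{vol}X\ge k,$$
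and $\mathsf{OPT}\ge km$.

In either case, the expected number of live paths of length $i$ in $\Gamma$ from a given candidate is at most $z^i$. Every candidate therefore has $\sigma_U=O(1)$ and $\sigma=O(m)$. Every other node has $\sigma_U\le1+O(N/m)$ and $\sigma=O(N)$. The candidates $X$ in $S$ satisfy
$$\begin{aligned}
\sigma_U(X)&\le j(1+2z^2)-p\operatorname{vol}X+(1+2z^2)p(\operatorname{vol}X-2e)+4jz^2\\
&\le j+O(jz^2)-2pe.
\end{aligned}$$
Feasibility and subadditivity now give
$$2pe=O(jz^2+s+kN/m)=O(jz^2+Nz^3).$$

In the NO case, (7) yields $j^2=O(N^\gamma(jzN+z^2N^2))$, so $j=O(zN^{1+\gamma})$.

On the other hand, $\sigma(S)=O(jm+kN)=O(m(j+Nz^3))$. In the YES case, the assumed algorithm therefore has $j=\Omega(zk^{1+\epsilon})$. For small $\gamma$, these ranges are disjoint. □

## 6. Conclusions

When the priority threshold is close to the budget, the approximability of IMP depends strongly on whether influence is symmetric. With one unit of slack and $2k$ priority nodes, the ratio $1/k$ of [2] is essentially optimal on directed networks unless NP $\subseteq$ BPP, but it improves to $1/15$ on undirected networks. Theorems 2 and 3 also determine the directed exponent for every slack $k^\alpha$ with $\alpha<1$ and every priority size of order $k^\beta$ with $\beta\ge1$.

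For undirected networks with large priority sets, a gap remains between the exponents $1/2$ and $1/3$ of $s/k+k/m$. We have not optimized the constants or the running times, so the improvement in Theorem 2 is asymptotic, and the bound of [2] can be numerically better when its $t$ is a large fraction of $k$. The case $T=k$ is not covered.

## References

1. Kempe, D.; Kleinberg, J.; Tardos, É. Maximizing the spread of influence through a social network. KDD 2003.
2. Pham, C.V.; Ha, D.K.T.; Vu, Q.C.; Su, A.N.; Hoang, H.X. Influence Maximization with Priority in Online Social Networks. *Algorithms* **2020**, *13*, 183.
3. Wang, J.; Wu, Y.; Wang, X.; Chen, C.; Zhang, Y.; Qin, L. Effective Influence Maximization with Priority. WWW 2025.
4. Chekuri, C.; Vondrák, J.; Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
5. Udwani, R. Multi-Objective Maximization of Monotone Submodular Functions with Cardinality Constraint. arXiv:1711.06428.
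6. Bajpai, T.; Chekuri, C.; Kulkarni, P. Covering a Few Submodular Constraints and Applications. arXiv:2507.09879.
7. Khanna, S.; Lucier, B. Influence maximization in undirected networks. SODA 2014.
8. de Azevedo, G.; Hennebelle, U. Adaptivity Gaps for Influence Maximization: Percolation and Depletion. arXiv:2611.39973.
9. van den Berg, J.; Häggström, O.; Kahn, J. Some conditional correlation inequalities for percolation and related processes. *Random Struct. Algorithms* **2006**, *29*, 417–435; arXiv:math/0408176.
10. Kozma, G.; Nitzan, S. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.
11. Blanc-Renaudie, A. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502.
12. Buchbinder, N.; Feldman, M.; Naor, J.; Schwartz, R. Submodular maximization with cardinality constraints. SODA 2014.
13. Nemhauser, G.L.; Wolsey, L.A.; Fisher, M.L. An analysis of approximations for maximizing submodular set functions—I. *Math. Program.* **1978**, *14*, 265–294.
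14. Håstad, J. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* **1999**, *182*, 105–142.
15. Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* **2007**, *3*, 103–128.
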